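\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\FR}{\mathit{FR}}
\newcommand{\Symb}{\mathit{Symb}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\bt}{\mathtt{beta}}
\newcommand{\inn}{\to_{\mathit{in}}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\runin}[1]{\medskip\noindent\textit{\textbf{#1}}\ }
\newcommand{\summary}[1]{\noindent\emph{#1}\medskip}

\title{A Short Proof of the Dependency Chain Theorem\\ for Algebraic Functional Systems}
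\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of Kop and van Raamsdonk's theorem on dynamic dependency pairs. It concerns completed algebraic functional systems whose rules are $\beta$-normal and have left-hand sides headed by a function symbol. Non-termination of such a system yields a minimal dependency chain, and for left-linear systems the converse holds. If moreover no free variable of a left-hand side is applied or lies below an abstraction, the chain can be tagged and restricted to formative rules. One lemma about the first headmost step serves both for infinite reductions and for reductions to a pattern. With it, tags and formative rules are handled together in a single induction. Completeness follows from a height function.
\end{abstract}

\section{Introduction}

The dependency pair method of Arts and Giesl~\cite{AG} reduces termination of a rewrite system to the absence of infinite chains of function calls. Kop and van Raamsdonk~\cite{KR} extended it to algebraic functional systems (AFSs), which combine rewrite rules with $\beta$-reduction on simply typed terms. Their central result has three parts \cite[Theorems 5.7, 5.9 and 6.15]{KR}.
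\begin{enumerate}[(1)]
\item A non-terminating AFS has a minimal dependency chain.
\item A left-linear AFS with a dependency chain is non-terminating.
\item A local AFS is non-terminating exactly when it has a minimal tagged dependency chain. In such a chain, only formative rules are used to reach the next dependency pair.
\end{enumerate}
We prove all three parts for the same dependency pairs and the same chains. We also derive the two theorems which restate (1) and (2) in terms of orderings \cite[Theorems 5.16 and 5.18]{KR}.

The hypotheses are those used in the original proofs. Systems are completed, left-hand sides are headed by a function symbol, and both sides of each rule are $\beta$-normal. In a local system, each free variable of a left-hand side occurs once, not below an abstraction and not at the head of an application. Two of these conditions are used in~\cite{KR} without being listed as assumptions, and we point them out where they arise. The set of rules may be infinite.

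The simplification comes from treating ``$s$ is non-terminating'' and ``$s$ reduces to an instance of a pattern'' as two cases of ``$s$ reaches a goal''. Lemma~\ref{lem:head} says how to take the first headmost step without losing the goal. Used for non-termination, it gives the next link of a chain. Used for patterns, it reduces a matching problem to matching problems for strict subterms and proper reducts, so that one induction gives (3). For (2), we show that the height of a term in the rewrite relation drops at every link.

\runin{Paper Setup}
Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:prelim} fixes notation. Parts (1) and (2) and the theorems on orderings are proved in Section~\ref{sec:basic}, and part (3) in Section~\ref{sec:local}.

\section{Background and Related Work}\label{sec:related}

\summary{This section says which ideas are inherited and which work is saved.}

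\runin{Dependency Chains}
Building a chain from minimal non-terminating terms is the argument of~\cite{AG}. It was carried to higher-order rewriting by Sakai, Watanabe and Sakabe~\cite{SWS}, and to AFSs in~\cite{KR}. We keep this plan. Dependency pairs, chains, reduction triples, tags and formative rules are defined as in~\cite{KR}. From that paper we also take the choice of a smallest subterm with a non-terminating instance, the use of completion to absorb an argument, and the observation that left-linear rules cannot tell a fresh constant from a variable.

For infinite reductions, the $\beta$-case of Lemma~\ref{lem:head} is the familiar perpetuality argument; see~\cite{RSSX}. Performing head steps first is the idea of standardisation, as in~\cite{Plo}. The semi-outermost reductions of Kop and Simonsen~\cite{KS} are a related way of postponing steps.

\runin{Tags and Formative Rules}
In~\cite{KR}, headmost steps are analysed three times: for chains (Theorem 5.7), for tags (Lemma 6.9) and for formative rules (Lemma 6.13). Each of the two lemmas uses an induction on the term and a second one on the length of a reduction. The first also rests on three lemmas about a family of tagging functions (Lemmas 6.6--6.8). The second starts by transforming the given reduction, with a further induction.

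Here headmost steps are analysed once. Both nested inductions are replaced by the single induction of Lemma~\ref{lem:lazy}. We need no measure on reductions, no preliminary transformation, and only one tagging function. For completeness, \cite{KR} builds an infinite reduction while accumulating contexts and substitutions. Our height function replaces that construction and also supplies the ordering for Theorem~\ref{thm:triplell}.

\runin{Later Work}
Kop~\cite{Kop} and Fuhs and Kop~\cite{FK18,FK19} develop dependency pairs for the more general systems with meta-variables. With modified chains, \cite{FK18} also obtains completeness without left-linearity. The postponement of steps is organised there through an inductively defined class of \emph{formative reductions} \cite[Definition 3.8]{FK18}. In the first-order version~\cite{FK14}, such reductions are constructed by a nested induction with parallel steps (Lemma 13), and another induction shows that they use only formative rules (Lemma 12). Our recursion has the shape of a formative reduction, but produces the rules and tags directly, so the intermediate notion is not needed. We make no claim about systems with meta-variables.

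\section{Preliminaries}\label{sec:prelim}

\summary{This section recalls AFSs and introduces some vocabulary for the outer layer of a term.}

\runin{Types and Terms}
Simple types are formed from base types with $\Rightarrow$. Each symbol of a signature $\F$ has a fixed number of typed arguments and an output type, which may be functional. Terms are the well-typed expressions
\[ x, \qquad s\cdot t, \qquad \lambda x.\,s, \qquad f(s_1,\dots,s_n), \]
modulo $\alpha$-conversion. Bound variables are always named apart from each other and from the free variables under discussion. We write $s\unrhd t$ if $t$ is a subterm of $s$, and $s\rhd t$ if it is a strict one. A variable bound in $s$ may be free in $t$.

Every term is uniquely $h\cdot w_1\cdots w_k$, where $k\geq0$ and the \emph{head} $h$ is not an application. The term is \emph{$\beta$-headed} if $h$ is an abstraction and $k>0$. Its \emph{components} are the immediate subterms of $h$ together with $w_1,\dots,w_k$. Replacing the components by typed holes leaves its \emph{frame}. For example, $f(s)\cdot t$ has frame $f(\Box)\cdot\Box$.

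\runin{Rules and Rewriting}
A \emph{rule} $l\to r$ consists of two $\beta$-normal terms over $\F$ of the same type, where $\FV(r)\subseteq\FV(l)$ and $l$ is headed by a function symbol. That symbol is called \emph{defined}. An AFS is a set $\R$ of rules. It is \emph{left-linear} if no left-hand side has two free occurrences of a variable. The relation $\to$ is the closure under contexts of $l\gamma\to r\gamma$ and $(\lambda x.\,u)\cdot v\to u[x:=v]$. The AFS is \emph{terminating} if no term over $\F$ starts an infinite reduction.

The relation $\to$ is closed under substitution. The relation ${\to}\cup{\rhd}$ is well-founded on terminating terms, because a step in a subterm is a step in the term. For substitutions, $\delta\to^*\gamma$ is meant pointwise; it implies $s\delta\to^*s\gamma$.

A step from $h\cdot w_1\cdots w_k$ is \emph{headmost} if its redex is $h\cdot w_1\cdots w_j$ for some $0\leq j\leq k$, and \emph{topmost} if $j=k$. A step which is not headmost takes place in a component and keeps the frame. If in addition the term is headed by a function symbol, the step is \emph{internal}, written $\inn$.

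A term is \emph{safe} if its strict subterms terminate, and \emph{minimal non-terminating} (MNT) if it is safe and non-terminating. Every non-terminating term has an MNT subterm. A step which is not topmost reduces an immediate subterm, and therefore \emph{preserves safety}.

\runin{Completion}
Throughout, $\R$ is \emph{completed}: with a rule $l\to\lambda x.\,r$ it contains $l\cdot x\to r$. Adding such a rule does not affect termination, as it abbreviates two steps. Let $\R^+$ consist of $\R$ and all well-typed \emph{extensions} $l\cdot\vec y\to r\cdot\vec y$, where $l\to r\in\R$, the term $r$ is not an abstraction, and $\vec y$ is a non-empty list of distinct fresh variables. A step with an extension is an ordinary step which is not topmost.

\section{The Basic Dependency Chain Theorem}\label{sec:basic}

\summary{This section proves that non-termination gives a minimal chain, and the converse for left-linear AFSs. The results on orderings follow.}

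\subsection{Dependency Pairs and Chains}

We add a constant $\cc_\sigma$ of each type $\sigma$, written $\cc$ for short, and a marked copy $f^\sharp$ of each defined symbol $f$. None of these occurs in a rule. Put $s^\sharp=f^\sharp(\vec s)$ if $s=f(\vec s)$ with $f$ defined, and $s^\sharp=s$ otherwise. Then $(s\gamma)^\sharp=s^\sharp\gamma$ unless $s$ is a variable, and $s\inn t$ implies $s^\sharp\inn t^\sharp$.

\begin{definition}[Dependency Pairs]
A \emph{candidate} of $r$ is a subterm which is headed by a defined symbol, or is an application headed by a variable in $\FV(r)$. It is \emph{closed} by substituting constants $\cc$ for those of its free variables which are bound in $r$. The set $\DP$ contains, for each $l\to r\in\R$:
\begin{enumerate}[(i)]
\item $l^\sharp\leadsto p^\sharp$ for each closed candidate $p$ of $r$ which is not a strict subterm of $l$;
\item $l\cdot\vec y\leadsto r\cdot\vec y$ for each extension of the rule, if $r$ is headed by a variable or a defined symbol.
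\end{enumerate}
\end{definition}

\begin{definition}[Dependency Chains]
A \emph{link} is a triple of one of the following kinds:
\begin{enumerate}[(L1)]
\item $(l\leadsto p,\ l\gamma,\ p\gamma)$ with $l\leadsto p\in\DP$;
\item $(\bt,\ (\lambda x.\,u)\cdot v\cdot\vec w,\ u[x:=v]\cdot\vec w)$ with $\vec w$ non-empty;
\item $(\bt,\ (\lambda x.\,u)\cdot v,\ p^\sharp[x:=v])$ with $u\unrhd p$, $x\in\FV(p)$ and $p\neq x$.
\end{enumerate}
A \emph{dependency chain} is an infinite sequence of links $(\rho_i,s_i,t_i)$ with $t_i\inn^*s_{i+1}$ for all $i$. It is \emph{minimal} if every $t_i$ is safe.
\end{definition}

\begin{example}\label{ex:loop}
Take $\sy o:\sy{nat}$, $\sy{loop}:[\sy{nat}]\Rightarrow\sy{nat}$, $\sy{run}:[\sy{pack}]\Rightarrow\sy{nat}$ and $\sy{mk},\sy{box}:[\sy{nat}\Rightarrow\sy{nat}]\Rightarrow\sy{pack}$. Write $A=\lambda x.\,\sy{loop}(x)$ and consider
\[ \sy{loop}(\sy o)\to\sy{run}(\sy{mk}(A)),\qquad \sy{mk}(F)\to\sy{box}(F),\qquad \sy{run}(\sy{box}(F))\to F\cdot\sy o. \]
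There are links from $\sy{loop}^\sharp(\sy o)$ to $\sy{run}^\sharp(\sy{mk}(A))$, from $\sy{run}^\sharp(\sy{box}(A))$ to $A\cdot\sy o$, and from $A\cdot\sy o$ to $\sy{loop}^\sharp(\sy o)$. Repeating them, with an internal step after the first, gives a minimal chain.
\end{example}

The $\beta$-normality of right-hand sides is the first condition that~\cite{KR} uses without listing it; it is invoked in the proof of Theorem 5.7 there. It cannot be dropped. The looping rule $\sy f(\sy a)\to(\lambda x.\,\sy f(x))\cdot\sy a$ would have only the pair $\sy f^\sharp(\sy a)\leadsto\sy f^\sharp(\cc)$, and no chain.

\subsection{The First Headmost Step}

A \emph{goal} is either a term which is not $\beta$-headed, or the symbol $\infty$. We read $s\to^*\infty$ as ``$s$ is non-terminating''. For both kinds of goal, $s\to^*t$ and $t\to^*g$ imply $s\to^*g$.

\begin{lemma}\label{lem:head}
Let $s$ be safe and $s\to^*g$ for a goal $g$. Then one of the following holds:
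\begin{enumerate}[(a)]
\item $g$ is a term, and $s\to^*g$ without headmost steps;
\item $s=(\lambda x.\,u)\cdot v\cdot\vec w$ and $u[x:=v]\cdot\vec w\to^*g$;
\item $s\inn^*l\gamma$ and $r\gamma\to^*g$ for some $l\to r\in\R^+$ and some $\gamma$ on $\FV(l)$.
\end{enumerate}
If $s$ is $\beta$-headed, then (b) holds.
\end{lemma}

\begin{proof}
Take a reduction witnessing $s\to^*g$. If it has no headmost step, it runs inside the components, which terminate. So it is finite and (a) holds. In this case $s$ has the frame of $g$ and is not $\beta$-headed. Otherwise, consider the first headmost step.

If $s=(\lambda x.\,u)\cdot v\cdot\vec w$, that step is a $\beta$-step. Its result is $u'[x:=v']\cdot\vec w'$ for reducts $u',v',\vec w'$ of $u,v,\vec w$. The term $u[x:=v]\cdot\vec w$ reduces to this result, so (b) holds.

If $s$ is not $\beta$-headed, the step uses a rule $l\to r\in\R$, and we have
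\[ s\inn^*l\gamma\cdot w_1\cdots w_k \qquad\text{and}\qquad r\gamma\cdot w_1\cdots w_k\to^*g. \]
Among all rules, substitutions and lists $\vec w$ with these two properties, make a choice with $k$ least. Suppose that $k>0$ and $r=\lambda x.\,r'$. Then $r\gamma\cdot\vec w$ is $\beta$-headed, and it is safe because it arises from $s$ without topmost steps. By the case already treated, $r'\gamma[x:=w_1]\cdot w_2\cdots w_k\to^*g$. So the rule $l\cdot x\to r'$ allows a smaller $k$, a contradiction. Hence $k=0$ or $r$ is not an abstraction, and the rule or one of its extensions gives (c).
\end{proof}

Taking $g=\infty$, we see that \emph{an MNT term is $\beta$-headed or headed by a defined symbol}.

\subsection{Constructing a Chain}

The next lemma is used for rule steps and $\beta$-steps alike. The domain of $\theta$ may include variables bound in $r$. These are instantiated in the subterms in which they have become free.

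\begin{lemma}\label{lem:descent}
If the values of $\theta$ terminate and $r\theta$ does not, then $p\theta$ is MNT for some non-variable subterm $p$ of $r$.
\end{lemma}

\begin{proof}
Take a smallest subterm $p$ with $p\theta$ non-terminating. It is not a variable. Nor is it an abstraction $\lambda y.\,p'$, for then the body of $p\theta$ would be non-terminating, and so would its instance $p'\theta$. Thus the immediate subterms of $p\theta$ have the form $p'\theta$ with $p\rhd p'$, and they terminate.
\end{proof}

\begin{lemma}\label{lem:next}
\begin{enumerate}[(1)]
\item If $q$ is MNT and $\beta$-headed, there is a link $(\bt,q,(q')^\sharp)$ with $q'$ MNT.
\item If $l\to r\in\R^+$, the term $l\gamma$ is safe and $r\gamma$ is non-terminating, there is a non-variable term $p$ such that $l^\sharp\leadsto p^\sharp\in\DP$ and $p\gamma$ is MNT.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $q=(\lambda x.\,u)\cdot v\cdot\vec w$. By Lemma~\ref{lem:head}, $u[x:=v]\cdot\vec w$ is non-terminating. If $\vec w$ is non-empty, this term is also safe, and we use (L2). Otherwise Lemma~\ref{lem:descent} gives a non-variable subterm $p$ of $u$ with $p[x:=v]$ MNT. Since $p$ itself terminates, $x\in\FV(p)$, and we use (L3).

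(2) If the rule is an extension, then $r\gamma$ is safe, hence MNT. Its head is therefore an abstraction or has a defined symbol. As $r$ is not $\beta$-headed, it is headed by a variable or a defined symbol. So $p=r$ gives a pair of kind (ii).

Now let $l\to r\in\R$. Let $\theta$ agree with $\gamma$ on $\FV(l)$ and send the bound variables of $r$ to constants $\cc$. Its values terminate, as $l\gamma$ is safe. Lemma~\ref{lem:descent} gives a non-variable subterm $p_0$ of $r$ with $p_0\theta$ MNT. Then $p_0\theta$ is $\beta$-headed or headed by a defined symbol. Since $p_0$ is $\beta$-normal and bound variables are sent to $\cc$, this forces $p_0$ to be a candidate. Its closed version $p$ satisfies $p\gamma=p_0\theta$. It is not a strict subterm of $l$, since $l\gamma$ is safe. So $p$ gives a pair of kind (i).
\end{proof}

\begin{theorem}\label{thm:sound}
A non-terminating AFS has a minimal dependency chain.
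\end{theorem}

\begin{proof}
For each MNT term $q$ we find an MNT term $q'$ and a link $(\rho,s,(q')^\sharp)$ with $q^\sharp\inn^*s$. Iterating this gives the chain. If $q$ is $\beta$-headed, use Lemma~\ref{lem:next}(1). Otherwise Lemma~\ref{lem:head} gives $q\inn^*l\gamma$ with $r\gamma$ non-terminating. The term $l\gamma$ is safe, so Lemma~\ref{lem:next}(2) gives the link $(l^\sharp\leadsto p^\sharp,\ l^\sharp\gamma,\ (p\gamma)^\sharp)$ with $q'=p\gamma$.
\end{proof}

\subsection{Left-Linear AFSs}

The \emph{height} of a terminating term without marks is the ordinal $\hgt(s)=\sup\{\hgt(t)+1\mid s\to t\}$. For finite $\R$ it is the length of a longest reduction from $s$. The height of a term with marks is that of the term with its marks erased. Erasing marks turns steps into steps, so every step lowers the height. As $\to$ is closed under contexts and substitutions, $\hgt(C[s])\geq\hgt(s)$ and $\hgt(s\gamma)\geq\hgt(s)$ whenever these heights exist.

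\begin{lemma}\label{lem:height}
Let $\R$ be left-linear and terminating. Then every term has a height, substituting constants $\cc$ for variables does not change it, and $\hgt(s)>\hgt(t)$ for every link $(\rho,s,t)$.
\end{lemma}

\begin{proof}
Erase all marks, and let $\kappa=[\vec x:=\vec\cc]$. We claim that the one-step reducts of $s\kappa$ are exactly the terms $t\kappa$ with $s\to t$. All such terms are reducts. Conversely, $\kappa$ only relabels leaves, so a redex in $s\kappa$ is $u\kappa$ for a subterm $u$ of $s$. If it is a $\beta$-redex, so is $u$, and contraction commutes with $\kappa$. Suppose $u\kappa=l\gamma$ for a rule $l\to r$. As $l$ contains no $\cc$, the term $u$ agrees with $l$ at every position of $l$ that does not hold a free variable. Each $z\in\FV(l)$ has just one position; let $\delta(z)$ be the subterm of $u$ there. Then $\delta(z)\kappa=\gamma(z)$, so $\delta(z)$, like $\gamma(z)$, contains no variable bound in $l$. Hence $u=l\delta$ and $r\delta\kappa=r\gamma$, which proves the claim.

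It follows that $s\kappa$ terminates if $s$ does, and has the same height. Every term without marks is $s\kappa$ for some $\kappa$ and some $s$ over $\F$. This proves the first two assertions.

For a link $(\rho,s,t)$, the definitions give $s\to s'\unrhd u$ and $t=u\kappa$ for some $s',u,\kappa$. Here $\kappa$ closes the candidate for a pair of kind (i), and is empty otherwise. So $\hgt(s)>\hgt(s')\geq\hgt(u)=\hgt(t)$.
\end{proof}

\begin{theorem}\label{thm:complete}
For a left-linear AFS the following are equivalent: it is non-terminating; it has a minimal dependency chain; it has a dependency chain.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sound}, it remains to exclude a chain in a terminating system. Lemma~\ref{lem:height} would give $\hgt(s_i)>\hgt(t_i)\geq\hgt(s_{i+1})$ for all $i$, which is impossible.
\end{proof}

\subsection{Reduction Triples}

\begin{definition}
A \emph{reduction triple} is a quasi-order $\succeq$, a relation ${\succeq_1}\subseteq{\succeq}$ and a well-founded order $\succ$, all closed under substitution, with two further properties. First, ${\succ}\cdot{\succeq}\subseteq{\succ}$ or ${\succeq}\cdot{\succ}\subseteq{\succ}$. Second, $\succeq_1$ contains $\beta$-contraction and, on pairs of terms of equal type, is closed under contexts. The triple has the \emph{limited subterm property} if for every link $(\bt,s,t)$ of kind (L3) there is a substitution $\delta$ with $s\succeq t\delta$.
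\end{definition}

A set $\Ps\subseteq\DP$ is \emph{chain-free} if no minimal chain has all $\rho_i$ in $\Ps\cup\{\bt\}$. It is \emph{non-collapsing} if none of its right-hand sides is headed by a variable.

\begin{theorem}\label{thm:triple}
Let $\Ps=\Ps_1\uplus\Ps_2$ with $\Ps_2$ chain-free. Suppose a reduction triple orients $\Ps_1$ by $\succ$, $\Ps_2$ by $\succeq$ and $\R$ by $\succeq_1$. If $\Ps$ is non-collapsing or the triple has the limited subterm property, then $\Ps$ is chain-free.
\end{theorem}

\begin{proof}
A minimal chain over $\Ps\cup\{\bt\}$ uses $\Ps_1$ infinitely often, since its tails are minimal chains too. We may assume $\rho_0\in\Ps_1$. If $\Ps$ is non-collapsing, no $\bt$ link can follow a pair, so none occurs. In either case there are $\delta_i$ with $s_i\succ t_i\delta_i$ if $\rho_i\in\Ps_1$, and $s_i\succeq t_i\delta_i$ otherwise. Here $\delta_i$ is the identity except for (L3). Also $t_i\succeq s_{i+1}$. Thus the terms $s_i\delta_{i-1}\cdots\delta_0$ form a sequence of $\succeq$-steps and infinitely many $\succ$-steps. Absorbing the former into the latter contradicts well-foundedness.
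\end{proof}

\begin{theorem}\label{thm:triplell}
A left-linear AFS terminates if and only if some reduction triple with the limited subterm property orients $\DP$ by $\succ$ and $\R$ by $\succeq_1$.
\end{theorem}

\begin{proof}
In a chain of $\bt$ links alone, each $t_i$ equals $s_{i+1}$ and is a subterm of a $\beta$-reduct of $s_i$. This is impossible, because $\beta$-reduction terminates on simply typed terms~\cite{GLT}. So $\emptyset$ is chain-free, and ``if'' follows from Theorems~\ref{thm:triple} and~\ref{thm:sound}.

For ``only if'', let $\succeq_1$ be $\to^*$. Let $s\succeq t$ if $\hgt(s\gamma)\geq\hgt(t\gamma)$ for all $\gamma$, and define $\succ$ likewise with $>$. This is a reduction triple, and it orients $\DP$ by Lemma~\ref{lem:height}. Given a link $(\bt,s,t)$, let $\kappa$ send all free variables of $t$ to constants $\cc$. Then $\hgt(s\gamma)\geq\hgt(s)>\hgt(t)=\hgt(t\kappa\gamma)$ for all $\gamma$, so $s\succeq t\kappa$.
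\end{proof}

This also repairs a small slip. The proof of \cite[Theorem 5.18]{KR} takes $\succeq$ to be $\to^*$ up to marks, which need not have the limited subterm property: without rules, $(\lambda x.\,\sy g(\sy g(x)))\cdot\sy a$ does not reduce to $\sy g(\sy a)$.

\section{Dependency Chains for Local AFSs}\label{sec:local}

\summary{This section applies Lemma~\ref{lem:head} with an instance of a pattern as the goal. This gives tags and formative rules together.}

\subsection{Local AFSs, Tags and Formative Rules}

\begin{definition}[Patterns]
A \emph{pattern} is a $\beta$-normal term over $\F$ in which some free variables are designated as \emph{matching variables}. Each of these must occur once, not below an abstraction and not at the head of an application. An AFS is \emph{local} if each left-hand side, with all its free variables designated, is a pattern.
\end{definition}

The ban on applied matching variables is the second condition used tacitly in~\cite{KR}, where formative rules are defined only under it (Definition 6.10). From now on $\R$ is local. The left-hand sides of $\R^+$ are then patterns, and so are the components of any pattern. If a pattern $l$ is not a matching variable and $\gamma$ acts on matching variables only, then $l\gamma$ has the frame of $l$. In particular $l\gamma$ is a goal.

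\begin{definition}[Tags]
Add a copy $f^-$ of each $f\in\F$. The term $\tg(s)$ arises from $s$ by changing $f$ to $f^-$ in every subterm $f(\vec s)$ which has a free variable that is bound in $s$. Put $\gamma^\tg(x)=\tg(\gamma(x))$. For $Q\subseteq\R^+$, the system $Q^\tg$ consists of the rules $l\to\tg(r)$ for $l\to r\in Q$ and all \emph{untagging} rules $f^-(\vec x)\to f(\vec x)$. As always, its steps include $\beta$-steps.
\end{definition}

Erasing tags turns a $Q^\tg$-step into at most one ordinary step, and an internal step into at most one internal step. We need two more facts.
\begin{enumerate}[(T1)]
\item $\tg(s\gamma)=\tg(s)\gamma^\tg$. Indeed, no variable bound in $s$ occurs in the domain or the values of $\gamma$, so substitution does not affect whether an occurrence is tagged. In particular, $\tg$ commutes with application and with function symbols.
\item $\tg(\lambda x.\,u)$ reduces to $\lambda x.\,\tg(u)$ by untagging: remove the tags which are due to $x$ alone.
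\end{enumerate}

\begin{definition}[Formative Rules]
Let $l:\sigma$ be a pattern other than a matching variable. Its \emph{typed symbol} is $\langle a,\sigma\rangle$, where $a$ is $f$ if $l$ is headed by $f$, is $\mathit{ABS}$ if $l$ is an abstraction, and is $\mathit{VAR}$ if $l$ is headed by a variable. The set $\Symb(l)$ consists of this typed symbol and the members of $\Symb(l_i)$ for all components $l_i$. For a matching variable, $\Symb(l)=\emptyset$.

A term $s:\sigma$ \emph{has form} $\langle f,\sigma\rangle$ if it is headed by $f$, and form $\langle\mathit{ABS},\sigma\rangle$ if it is an abstraction. If it is headed by a variable or is $\beta$-headed, it has every form $\langle a,\sigma\rangle$.

For a set $\Phi$ of typed symbols, let $\R_\Phi$ contain the rules of $\R^+$ whose right-hand side has a form in $\Phi$. Call $\Phi$ \emph{closed} if $\Symb(l)\subseteq\Phi$ for all $l\to r\in\R_\Phi$. The \emph{formative rules} of a dependency pair $\rho$ are $\FR(\rho)=\R_\Phi$, where $\Phi$ is the least closed set containing $\Symb(l_i)$ for all components $l_i$ of the left-hand side of $\rho$.
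\end{definition}

The clause for $\beta$-headed terms is our addition. It leaves $\FR$ unchanged, since no right-hand side in $\R^+$ is $\beta$-headed. It makes ``having a form in $\Phi$'' an invariant of the induction below, and this invariant shows that the rules we meet are formative.

\subsection{Lazy Matching}

Fix a closed set $\Phi$ and write $\to_\Phi$ for the steps of $(\R_\Phi)^\tg$. Let $l$ be a pattern and $\gamma$ a substitution on its matching variables. A term $s$ without tags \emph{lazily matches} $(l,\gamma)$ if there is a substitution $\delta$ on the same variables with
\[ \tg(s)\to_\Phi^*l\delta^\tg \qquad\text{and}\qquad \delta\to^*\gamma. \]
Lazy matches can be assembled from components:
\begin{itemize}
\item[$(*)$] Suppose $l$ is not a matching variable, $s$ has the frame of $l$, and each component $s_i$ lazily matches $(l_i,\gamma_i)$, where $\gamma_i$ is $\gamma$ restricted to $l_i$. Then $s$ lazily matches $(l,\gamma)$, using only steps in components.
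\end{itemize}
To see this, join the substitutions for the components, whose domains are disjoint by linearity, and perform the reductions side by side. If $l$ is an abstraction, apply (T2) first. There are then no matching variables, so no capture can occur.

\begin{lemma}\label{lem:lazy}
Let $l$ be a pattern with $\Symb(l)\subseteq\Phi$, and let $s$ be terminating with $s\to^*l\gamma$. Then $s$ lazily matches $(l,\gamma)$. Moreover, $s$ has a form in $\Phi$ unless $l$ is a matching variable.
\end{lemma}

\begin{proof}
We use induction on $s$ along ${\to}\cup{\rhd}$, for all $l$ and $\gamma$ at once. If $l$ is a matching variable, take $\delta=[l:=s]$. Otherwise the typed symbol $B$ of $l$ lies in $\Phi$, and we apply Lemma~\ref{lem:head} to the goal $l\gamma$.

\emph{Case (a).} The term $s$ has the frame of $l$, hence form $B$, and its components satisfy $s_i\to^*l_i\gamma$. Use the induction hypothesis and $(*)$.

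\emph{Case (b).} The term $s=(\lambda x.\,u)\cdot v\cdot\vec w$ is $\beta$-headed, so it has form $B$. By (T2) and (T1),
\[ \tg(s)\ \to_\Phi^*\ (\lambda x.\,\tg(u))\cdot\tg(v)\cdot\tg(\vec w)\ \to_\Phi\ \tg(u[x:=v]\cdot\vec w). \]
Continue with the induction hypothesis for $u[x:=v]\cdot\vec w$.

\emph{Case (c).} We have $s\inn^*l'\gamma'\to r'\gamma'\to^*l\gamma$ with $l'\to r'\in\R^+$. By the induction hypothesis, $r'\gamma'$ has a form in $\Phi$. So does $r'$, because it is headed by a variable or has the same frame as $r'\gamma'$. Hence $l'\to r'\in\R_\Phi$ and $\Symb(l')\subseteq\Phi$. As $s$ has the frame of $l'$, it has a form in $\Phi$.

The components of $s$ reduce to those of $l'\gamma'$. The induction hypothesis for them and $(*)$ give a substitution $\delta'\to^*\gamma'$ with
\[ \tg(s)\ \to_\Phi^*\ l'(\delta')^\tg\ \to_\Phi\ \tg(r')(\delta')^\tg\ =\ \tg(r'\delta'). \]
Erasing tags shows $s\to^*l'\delta'\to r'\delta'$, and we know $r'\delta'\to^*r'\gamma'\to^*l\gamma$. Continue with the induction hypothesis for $r'\delta'$.
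\end{proof}

\subsection{Tagged Dependency Chains}

\begin{definition}
A \emph{tagged link} is a triple $(l\leadsto p,\ l\gamma^\tg,\ \tg(p)\gamma^\tg)$ with $l\leadsto p\in\DP$, or a triple $(\bt,\tg(s),\tg(t))$ for a link $(\bt,s,t)$. A \emph{tagged dependency chain} is an infinite sequence of tagged links $(\rho_i,s_i,t_i)$ in which $t_i$ reduces to $s_{i+1}$ by internal $\FR(\rho_{i+1})^\tg$-steps. For $\rho_{i+1}=\bt$ this means $t_i=s_{i+1}$. The chain is \emph{minimal} if each $t_i$ is safe once its tags are erased.
\end{definition}

\begin{theorem}\label{thm:local}
A local AFS has a minimal tagged dependency chain if and only if it is non-terminating.
\end{theorem}

\begin{proof}
Erasing the tags of a tagged chain leaves a dependency chain, so Theorem~\ref{thm:complete} gives ``only if''.

For ``if'', it suffices to find for each MNT term $q$ an MNT term $q'$ and a tagged link $(\rho,s,\tg((q')^\sharp))$ such that $\tg(q^\sharp)$ reaches $s$ by the permitted steps. If $q$ is $\beta$-headed, tag the link of Lemma~\ref{lem:next}(1).

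Otherwise Lemma~\ref{lem:head} gives $l\to r\in\R^+$ with $q\inn^*l\gamma$ and $r\gamma$ non-terminating. Let $\Phi$ be the least closed set containing $\Symb(l_i)$ for all components $l_i$ of $l$. The components of $q$ terminate, so Lemma~\ref{lem:lazy} and $(*)$ give $\delta\to^*\gamma$ such that $\tg(q)\to_\Phi^*l\delta^\tg$ by internal steps. The term $l\delta$ is safe, because $q\inn^*l\delta$. The term $r\delta$ is non-terminating, because $r\delta\to^*r\gamma$.

Lemma~\ref{lem:next}(2) now gives a pair $\rho=(l^\sharp\leadsto p^\sharp)$ with $q'=p\delta$ MNT. Since $l^\sharp$ and $l$ have the same components, $\FR(\rho)=\R_\Phi$. So $\tg(q^\sharp)$ reaches $l^\sharp\delta^\tg$ by the permitted steps. By (T1), $(\rho,\ l^\sharp\delta^\tg,\ \tg((q')^\sharp))$ is a tagged link.
\end{proof}

\begin{example}
The AFS of Example~\ref{ex:loop} is local. The only formative rule of $\sy{run}^\sharp(\sy{box}(F))\leadsto F\cdot\sy o$ is $\sy{mk}(F)\to\sy{box}(F)$. Replacing $A$ by $\lambda x.\,\sy{loop}^-(x)$ in the terms of the chain given there yields a minimal tagged chain.
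\end{example}

\section{Conclusion}

We have reproved the chain theorems of Kop and van Raamsdonk, and their two basic theorems on reduction triples, under the hypotheses of the original proofs. Lemma~\ref{lem:head} is the only place where completion is needed, and the passage to tags and formative rules costs one induction. The three chain theorems use no outside result. Termination of simply typed $\beta$-reduction is needed in the proofs only for Theorem~\ref{thm:triplell}.

It would be interesting to see whether the same treatment of goals shortens the proofs for systems with meta-variables~\cite{FK18}, where patterns may match below an abstraction.

\end{document}
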